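# A short proof of global convergence for a bound-constrained trust-region method with hyperreduced models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof that the EQP/BTR method of Wen and Zahr converges globally on each augmented Lagrangian subproblem. Differentiating the hyperreduced Lagrangian with its multiplier frozen at the full-order adjoint yields the required gradient accuracy, with no hyperreduced adjoint and no adjoint error estimate. One integral along the projected gradient path yields the Cauchy decrease. One Taylor estimate then yields convergence, both for EQP/BTR and for the generic inexact method behind it. A few more lines show that the true projected gradient tends to zero along the entire sequence.

## 1. Introduction

Optimization governed by a discretized partial differential equation is expensive because every design requires the solution of a large nonlinear system. Projection onto a reduced basis makes the system small, and the empirical quadrature procedure (EQP) [4] makes it cheap to assemble. When such models are rebuilt inside a trust-region method, convergence can be guaranteed for the original problem [2, 3].

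Wen and Zahr [1] extended this approach to side constraints through an augmented Lagrangian. Their main result [1, Theorem 3] is the global convergence of their subproblem solver, EQP/BTR. It specializes a theorem on generic bound-constrained models with inexact gradients [1, Theorem 2].

Their proof has three ingredients. Gradient accuracy comes from a five-term bound imported from [2], which involves primal and adjoint residuals at two levels of approximation and is then expanded term by term. Sufficient model decrease is attributed to the subproblem solver of [10]. Convergence follows the pattern of [5], with one lemma showing that the radii are summable and another that the reduction ratios tend to one. The summability argument also appears in [6], and [7] treats a more general nonsmooth problem. The shortest alternative we know for this last ingredient is the classical lower bound on the radius [8, Section 6.4], recently axiomatized in [9].

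We prove both theorems using only calculus and the nonexpansiveness of projections. There are three simplifications.

1. **Gradient accuracy.** We keep the full-order adjoint as the multiplier in the hyperreduced Lagrangian. The EQP constraints then give the gradient estimate directly, and the residual-based error theory of [2, 3] is not needed. This is the largest saving. The freedom to choose the multiplier is a standard device in sensitivity analysis and error estimation [13, 14].
2. **Model decrease.** We measure the projected gradient path by arc length, which gives the required decrease without distinguishing cases. Estimates of this type are classical; see [11, 12] and [8, Chapter 12].
3. **Convergence.** We use the radius bound of [8], but apply it to the predicted decrease per unit radius. The criticality measure then enters only at the end, and the argument takes one paragraph. Here the mechanism is classical and only its arrangement is ours.

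Section 2 states the optimization problem. Section 3 describes the hyperreduced model and its gradient error. Section 4 gives the convergence theorems. The appendices contain the supporting proofs and compare our hypotheses with those of [1].

## 2. Problem formulation

This section recalls the high-dimensional model (Section 2.1) and the subproblem to be solved (Section 2.2). Unmarked norms are Euclidean or spectral. For a function of a state and a parameter, $\nabla$ and $\partial$ without subscripts denote the gradient and Jacobian in both arguments.

### 2.1. Governing equations

The parameter $\mu$ ranges over the box $\mathcal C=\{\mu\in\mathbb R^{N_\mu}:\mu_l\le\mu\le\mu_u\}$. The high-dimensional model (HDM) defines the state $u^\star(\mu)\in\mathbb R^{N_u}$ by $r(u^\star(\mu),\mu)=0$. The residual $r$, the objective $j$ and the $N_c$ side constraints $c$ are sums over $N_{\mathtt e}$ elements,
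$$
r=\sum_e r_e,\qquad j=\sum_e j_e,\qquad c=\sum_e c_e .
$$
The assembly operators of [1] are absorbed into the summands.

### 2.2. Optimization formulation

Fix a multiplier estimate $\theta$ and a penalty parameter $\tau>0$. The subproblem is to minimize $f$ over $\mathcal C$, where
$$
f(\mu)=\ell(u^\star(\mu),\mu),\qquad \ell=j-\theta^Tc+\tfrac\tau2\|c\|^2 .
$$
The adjoint is $\lambda^\star(\mu)=(\partial_ur)^{-T}\nabla_u\ell$, evaluated at $(u^\star(\mu),\mu)$. With the vector $\lambda=\lambda^\star(\mu)$ held fixed,
$$
\nabla(\ell-\lambda^Tr)(u^\star(\mu),\mu)=\big(0,\ \nabla f(\mu)\big). \tag{1}
$$
The first block is the definition of $\lambda^\star$. The second follows by the chain rule, because $\ell-\lambda^Tr$ equals $f$ along the solution manifold.

## 3. Hyperreduction

We next define the hyperreduced model (Section 3.1), list the conditions on its weights (Section 3.2), and bound its gradient error (Section 3.3).

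### 3.1. Reduced and hyperreduced models

Let $\Phi\in\mathbb R^{N_u\times n}$ have orthonormal columns and let $\rho\in\mathbb R^{N_{\mathtt e}}$. Define
$$
\tilde r(y,\mu)=\sum_e\rho_e\Phi^Tr_e(\Phi y,\mu),\qquad
\tilde j(y,\mu)=\sum_e\rho_ej_e(\Phi y,\mu),\qquad
\tilde c(y,\mu)=\sum_e\rho_ec_e(\Phi y,\mu),
$$
and $\tilde\ell=\tilde j-\theta^T\tilde c+\frac\tau2\|\tilde c\|^2$. The hyperreduced state $\tilde y(\mu)$ is the zero of $\tilde r(\cdot,\mu)$, and the hyperreduced objective is $\tilde f(\mu)=\tilde\ell(\tilde y(\mu),\mu)$.

For $\rho=\mathbf 1$ this is the Galerkin reduced-order model (ROM), and we write hats in place of tildes. The ROM state is $\hat y$, and the ROM adjoint is $\hat\lambda=(\partial_y\hat r)^{-T}\nabla_y\hat\ell$, evaluated at $(\hat y,\mu)$.

### 3.2. Training

At a training parameter $\mu$, hold $\hat\lambda$ fixed and set
$$
\tilde G=\tilde j-\theta^T\tilde c-\hat\lambda^T\tilde r,\qquad
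\hat G=\hat j-\theta^T\hat c-\hat\lambda^T\hat r .
$$
The weights minimize $\sum_e\rho_e$ over $\rho\ge0$ subject to the following constraints at $(\hat y,\mu)$:
$$
\begin{aligned}
\|\tilde r-\hat r\|_\infty&\le\delta_{\mathtt{rp}}, &
\|\nabla_y(\tilde G-\hat G)\|_\infty&\le\delta_{\mathtt{lra}}, &
\|\nabla_\mu(\tilde G-\hat G)\|_\infty&\le\delta_{\mathtt{lga}},\\
\|\tilde c-\hat c\|_\infty&\le\delta_{\mathtt c}/\tau, &
\|\partial_y(\tilde c-\hat c)\|_\infty&\le\delta_{\mathtt{dcy}}/\tau, &
\|\partial_\mu(\tilde c-\hat c)\|_\infty&\le\delta_{\mathtt{dc}\mu}/\tau .
\end{aligned}\tag{2}
$$
These are the six constraints that [1] requires for convergence. There, $-\nabla_y\tilde G$ and $\partial_\mu\tilde G$ are called the Lagrangian parts of the adjoint residual and of the gradient reconstruction. Further training parameters and the optional constraints of [1] may be added. In every case $\rho=\mathbf 1$ is feasible.

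### 3.3. Error estimation

We need only one error estimate. Its regularity hypotheses are collected in Assumption 2 (Appendix B).

**Theorem 1.** *Let Assumption 2 hold and let $\mu\in\mathcal C$. Suppose $u^\star(\mu),\lambda^\star(\mu)\in\operatorname{Ran}\Phi$, and suppose (2) holds at $\mu$ with all six tolerances at most $\delta$. Then*
$$
\|\nabla\tilde f(\mu)-\nabla f(\mu)\|\le C\delta ,
$$
*where $C$ is independent of $\mu$, $\Phi$, $\rho$ and $\delta$.*

The proof is in Appendix C.

## 4. Trust-region method based on hyperreduced models

We treat generic models first (Section 4.1) and hyperreduced models second (Section 4.2).

### 4.1. Bound-constrained trust regions with inexact gradients

Consider minimizing a function $F$ over $\mathcal C$. Fix $0<\eta_1<\eta_2<1$, $0<\gamma_1\le\gamma_2<1$, $0<\Delta_0\le\Delta_{\max}$ and $\mu_0\in\mathcal C$. Let $\mathcal C_k$ be the set of points of $\mathcal C$ within distance $\Delta_k$ of $\mu_k$, in either the Euclidean or the maximum norm.

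**Algorithm 1.** For $k=0,1,\dots$:

1. Choose a model $m_k$ and a candidate $\check\mu_k\in\mathcal C_k$.
2. Compute $\mathrm{pred}_k=m_k(\mu_k)-m_k(\check\mu_k)$ and $\varrho_k=(F(\mu_k)-F(\check\mu_k))/\mathrm{pred}_k$.
3. If $\varrho_k\ge\eta_1$, accept the step and set $\mu_{k+1}=\check\mu_k$. Otherwise set $\mu_{k+1}=\mu_k$.
4. Choose
$$
\Delta_{k+1}\in\begin{cases}
[\gamma_1\Delta_k,\gamma_2\Delta_k]&\text{if }\varrho_k<\eta_1,\\
[\gamma_2\Delta_k,\Delta_k]&\text{if }\eta_1\le\varrho_k<\eta_2,\\
[\Delta_k,\Delta_{\max}]&\text{if }\varrho_k\ge\eta_2 .
\end{cases}
$$

With $P_{\mathcal C}$ the Euclidean projection, the true and model criticality measures are
$$
\chi(\mu)=P_{\mathcal C}(\mu-\nabla F(\mu))-\mu,\qquad
\chi_m(\mu_k)=P_{\mathcal C}(\mu_k-\nabla m_k(\mu_k))-\mu_k .
$$
We abbreviate $\omega_k=\|\chi_m(\mu_k)\|$. The following conditions are (AT1)–(AT6) of [1], regrouped.

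**Assumption 1.** There are constants $\zeta,\xi,\kappa>0$ such that, for all $k$:

- **(T1)** $F$ is bounded below. Both $F$ and $m_k$ are twice continuously differentiable on $\mathcal C$, with Hessians of norm at most $\zeta$.
- **(T2)** $\|\nabla m_k(\mu_k)-\nabla F(\mu_k)\|\le\xi\min\{\omega_k,\Delta_k\}$.
- **(T3)** $\mathrm{pred}_k\ge\kappa\,\omega_k\min\{\omega_k/\beta_k,\Delta_k\}$, where $\beta_k=1+\max_{\mathcal C_k}\|\nabla^2m_k\|$.

By (T1), $\beta_k\le\beta:=1+\zeta$. If $\mathrm{pred}_k=0$, the ratio $\varrho_k$ is undefined. In that case (T3) and (T2) give $\omega_k=0$ and $\chi(\mu_k)=0$, so the method has reached a critical point. We therefore consider infinite runs with $\mathrm{pred}_k>0$.

**Theorem 2** ([1, Theorem 2]). *Under Assumption 1, the iterates of Algorithm 1 satisfy*
$$
\liminf_{k\to\infty}\|\chi_m(\mu_k)\|=\liminf_{k\to\infty}\|\chi(\mu_k)\|=0. \tag{3}
$$

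**Corollary 1.** *Under the same assumption, $\lim_{k\to\infty}\|\chi(\mu_k)\|=0$.*

Both are proved in Appendix A. The corollary goes beyond [1] and is not needed for (3).

### 4.2. Trust regions with on-the-fly hyperreduction

EQP/BTR is Algorithm 1 with $F=f$, the maximum norm, and the following implementation of Step 1.

**Algorithm 2.** Fix $\kappa_\delta>0$. At iteration $k$:

1. Choose an orthonormal basis $\Phi_k$ whose range contains $u^\star(\mu_k)$ and $\lambda^\star(\mu_k)$.
2. Compute weights as in Section 3.2, with $\mu_k$ among the training parameters and all six tolerances at most $\kappa_\delta\min\{\omega_k,\Delta_k\}$.
3. With $\tilde f_k$ the resulting objective, $g_k=\nabla\tilde f_k(\mu_k)$ and $H_k=\nabla^2\tilde f_k(\mu_k)$, set
$$
m_k(\mu_k+s)=\tilde f_k(\mu_k)+g_k^Ts+\tfrac12s^TH_ks .
$$
4. Find the generalized Cauchy point $\mu_k^c$, the first local minimizer of $m_k$ along the path $t\mapsto P_{\mathcal C_k}(\mu_k-tg_k)$, $t\ge0$. Choose $\check\mu_k\in\mathcal C_k$ with $m_k(\check\mu_k)\le m_k(\mu_k^c)$.

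This description includes [1, Algorithm 3]. There the basis also contains sensitivities and compressed snapshots, and $\check\mu_k$ is obtained from $\mu_k^c$ by truncated conjugate gradients. The tolerance rule of [1], with its parameters $\hat\kappa,\kappa_1,\dots,\kappa_6$, implies Step 2 with $\kappa_\delta=\hat\kappa\max\{1,1/\tau\}/(6\min_i\kappa_i)$. As in [1], this rule is implicit because $\omega_k$ depends on the weights. Zero tolerances always satisfy it.

**Lemma 1.** *The candidate in Algorithm 2 satisfies (T3) with $\kappa=\frac12$.*

The proof is in Appendix A. The main theorem now follows.

**Theorem 3** ([1, Theorem 3]). *Suppose (T1) holds with $F=f$ and Assumption 2 holds. Then the iterates of EQP/BTR satisfy (3), regardless of how many snapshot modes are kept in $\Phi_k$. Moreover, $\|\chi(\mu_k)\|\to0$.*

*Proof.* Theorem 1 gives (T2) with $\xi=C\kappa_\delta$, and Lemma 1 gives (T3). Apply Theorem 2 and Corollary 1. ∎

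## 5. Conclusion

We have derived the global convergence of EQP/BTR from a chain rule, an integral and a Taylor estimate. The argument needs no hyperreduced adjoint, no bound on the error in objective values, and no summability of the radii. It also explains the EQP constraints: they preserve the residual and the gradient of the Lagrangian at the trust-region center. Like the theorems of [1], these results concern one subproblem with $\theta$ and $\tau$ fixed. They make no claim about the outer augmented Lagrangian iteration.

## Appendix A. Proofs of the trust-region results

Set $\nu=\sqrt{N_\mu}$, so that $\|\check\mu_k-\mu_k\|\le\nu\Delta_k$ for either trust-region norm.

*Proof of Theorem 2.* Taylor's theorem for $F-m_k$, with (T1) and (T2), gives
$$
(1-\varrho_k)\,\mathrm{pred}_k=(F-m_k)(\check\mu_k)-(F-m_k)(\mu_k)\le M\Delta_k^2,\qquad M=\xi\nu+\zeta\nu^2. \tag{4}
$$
Suppose $\alpha:=\inf_k\mathrm{pred}_k/\Delta_k>0$. The radius decreases only when $\varrho_k<\eta_2$, and then (4) gives $\Delta_k\ge(1-\eta_2)\alpha/M$. Hence no radius falls below $d=\min\{\Delta_0,\gamma_1(1-\eta_2)\alpha/M\}>0$. Every accepted step therefore lowers $F$ by at least $\eta_1\alpha d$. Since $F$ is bounded below, all late steps are rejected and $\Delta_k\to0$, a contradiction.

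Thus the positive numbers $\mathrm{pred}_k/\Delta_k$ tend to zero along a subsequence. We also have
$$
\kappa\,\omega_k\min\Big\{\frac{\omega_k}{\beta\Delta_{\max}},1\Big\}\le\frac{\mathrm{pred}_k}{\Delta_k},
\qquad
\|\chi(\mu_k)\|\le(1+\xi)\,\omega_k . \tag{5}
$$
The first inequality follows from (T3), and the second from (T2) and the nonexpansiveness of $P_{\mathcal C}$. So both measures tend to zero along that subsequence. ∎

*Proof of Lemma 1.* Drop the index $k$ from $g,H,\omega,\Delta$, and assume $\omega>0$, since otherwise the claim is immediate. Along the projected path, each coordinate moves in the direction $-g_i$ until it meets a face of $\mathcal C_k$, where it stops. Let $s$ be the displacement after arc length $\sigma$, so that $\|s\|\le\sigma$. Let $v$ be $g$ with the stopped coordinates set to zero.

Take $\sigma<\sigma_*:=\min\{\omega/\beta_k,\Delta\}$, where $\beta_k=1+\|H\|$. Since $\sigma<\Delta$, each stopped coordinate has met a bound of $\mathcal C$, and so $|[\chi_m(\mu_k)]_i|\le|s_i|$. Every other coordinate satisfies $|[\chi_m(\mu_k)]_i|\le|g_i|=|v_i|$. Hence
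$$
\omega\le\sigma+\|v\| .
$$
In particular $v\ne0$, and the path continues in the unit direction $-v/\|v\|$. The model decreases in that direction at the rate
$$
\frac{(g+Hs)^Tv}{\|v\|}\ \ge\ \|v\|-\|H\|\sigma\ \ge\ \omega-\beta_k\sigma\ >\ 0 .
$$
So the first local minimizer lies at arc length at least $\sigma_*$. No earlier point of the path has a lower model value, and therefore
$$
\mathrm{pred}_k\ge\int_0^{\sigma_*}(\omega-\beta_k\sigma)\,d\sigma\ge\tfrac12\,\omega\,\sigma_* . \qquad ∎
$$

*Proof of Corollary 1.* Let $h_k=\|\chi(\mu_k)\|$. The map $\chi$ is $(2+\zeta)$-Lipschitz. On an accepted step, (5) and (T3) therefore give
$$
h_k^2-h_{k+1}^2\le2h_k(h_k-h_{k+1})\le2h_k\min\{h_k,(2+\zeta)\nu\Delta_k\}\le C'\big(F(\mu_k)-F(\mu_{k+1})\big),
$$
with $C'$ independent of $k$. On a rejected step, the first and last expressions both vanish. Sum from $k$ to $i-1$, and let $i\to\infty$ along a subsequence with $h_i\to0$. This yields
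$$
h_k^2\le C'\Big(F(\mu_k)-\lim_{i\to\infty}F(\mu_i)\Big)\longrightarrow0 . \qquad ∎
$$

For unconstrained problems with exact gradients, a similar final inequality is obtained in [15, Theorem 4.6] by following the iterates until they leave a ball.

## Appendix B. Regularity and boundedness hypotheses

**Assumption 2.** There are constants $R,K>0$ such that the following hold for $\mu\in\mathcal C$ and states of norm less than $R$. Conditions (A1)–(A4) are written for the HDM. They are also required of each reduced and hyperreduced model under consideration.

- **(A1)** The equation $r(\cdot,\mu)=0$ has a unique solution, and its norm is less than $R$.
- **(A2)** The functions $r$, $\ell$ and $c$ are continuously differentiable, and $\nabla_u\ell$, $c$ and $\partial c$ have norm at most $K$.
- **(A3)** The derivatives $\partial r$ and $\nabla\ell$ are $K$-Lipschitz in the state.
- **(A4)** The matrix $D(u_1,u_2,\mu)=\int_0^1\partial_ur(u_2+t(u_1-u_2),\mu)\,dt$ has an inverse of norm at most $K$.
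- **(A5)** The hyperreduced models satisfy $\|\partial_\mu\tilde r\|\le K$.

Conditions (A1)–(A4) are (AH1)–(AH11) and (AR1)–(AR11) of [1], restricted to a ball containing the solutions. The constants are common to all the models. This is also how [1] uses them, since its proof of Theorem 3 forms a single $\xi$ for all iterations.

Condition (A5) is not listed in [1], but it follows from the hypotheses there when the bounds $\mu_l,\mu_u$ are finite. Indeed, (AR1) with $\Phi=I$ makes $\partial_\mu\sum_e\rho_er_e(u,\mu)$ continuous in $(u,\mu)$ for each admissible $\rho$. By linearity, it is jointly continuous in $(\rho,u,\mu)$ for $\rho$ in the span of the admissible weights. The computed weights satisfy $\|\rho\|_1\le N_{\mathtt e}$ because $\mathbf 1$ is feasible. Compactness and $\|\Phi\|=1$ now give (A5).

Our proofs also allow infinite bounds. In that case (A5) cannot simply be omitted, because Theorem 3 is false without it. The following example is not used in the proofs.

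**Example.** Let $\mu=(a,b)\in[0,\infty)\times[-1,1]$. Take a scalar state, $\Phi=1$, $c_e=0$, and two elements with
$$
r_1=r_2=\tfrac12\big(u-\sin(bW(a))\big),\qquad j_{1,2}=\tfrac12(e^{-a}+b)\pm u ,
$$
where $W$ is smooth and equals $e^{2k}$ near each integer $k\ge0$. Then $f=e^{-a}+b$.

At $\mu_k=(k,0)$, take $\Delta_k=1$, $\delta_{\mathtt{lra}}=e^{-2k}$, and the other five tolerances zero. The constraints force $\rho_1+\rho_2=2$, so the feasible weights $\rho_{1,2}=1\mp\frac12e^{-2k}$ are optimal. They give $g_k=(-e^{-k},0)$ and $H_k=\operatorname{diag}(e^{-k},0)$. Hence $\omega_k=e^{-k}$, and the tolerance rule holds with $\kappa_\delta=1$. The Cauchy point $(k+1,0)$ minimizes $m_k$ and is accepted with $\varrho_k=2(1-e^{-1})>1$. Conditions (T1) and (A1)–(A4) hold, yet $\chi(\mu_k)=(e^{-k},-1)$ for every $k$.

## Appendix C. Proof of the gradient error estimate

Here $O(\delta)$ denotes a quantity whose norm is at most $\delta$ times a constant depending only on $K$, $\tau$, $N_u$, $N_\mu$ and $N_c$. Since $n\le N_u$, this absorbs changes of norm.

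*Proof of Theorem 1.* Write $u^\star(\mu)=\Phi y$ and $\lambda^\star(\mu)=\Phi z$. Hold $z$ fixed and set
$$
\hat L=\hat\ell-z^T\hat r,\qquad \tilde L=\tilde\ell-z^T\tilde r .
$$
The function $\hat L$ is the HDM Lagrangian in (1) with its state restricted to $\operatorname{Ran}\Phi$. Hence
$$
\hat r(y,\mu)=0,\qquad\nabla\hat L(y,\mu)=(0,\nabla f(\mu)).
$$
By uniqueness, $y$ and $z$ are the ROM state and adjoint at which (2) is imposed.

We have $\nabla\tilde L=\nabla\tilde G+\tau(\partial\tilde c)^T\tilde c$, and likewise with hats. Both factors in the penalty term are bounded by (A2). The constraints (2) therefore give
$$
\tilde r(y,\mu)=O(\delta),\qquad\nabla\tilde L(y,\mu)=(0,\nabla f(\mu))+O(\delta).
$$

Let $\tilde y=\tilde y(\mu)$. Since $\tilde r(y,\mu)=\tilde D(y,\tilde y,\mu)(y-\tilde y)$, condition (A4) gives $y-\tilde y=O(\delta)$. Also $\|z\|=\|\lambda^\star(\mu)\|\le K^2$ by (A2) and (A4), so (A3) makes $\nabla\tilde L$ Lipschitz in the state with constant $K+K^3$. Thus
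$$
\nabla\tilde L(\tilde y,\mu)=(0,\nabla f(\mu))+O(\delta). \tag{6}
$$

Finally, $\tilde r$ vanishes along its solution manifold, so $\tilde f(\cdot)=\tilde L(\tilde y(\cdot),\cdot)$ even though $z$ need not be the hyperreduced adjoint. By the implicit function theorem, the derivative of $\tilde y(\cdot)$ at $\mu$ is $S=-(\partial_y\tilde r)^{-1}\partial_\mu\tilde r$, and $\|S\|\le K^2$ by (A4) and (A5). The chain rule and (6) give
$$
\nabla\tilde f(\mu)=S^T\nabla_y\tilde L(\tilde y,\mu)+\nabla_\mu\tilde L(\tilde y,\mu)=\nabla f(\mu)+O(\delta). \qquad ∎
$$

## References

[1] T. Wen and M. J. Zahr. An augmented Lagrangian trust-region method with inexact gradient evaluations to accelerate constrained optimization problems using model hyperreduction. arXiv:2405.14827, 2024.

[2] T. Wen and M. J. Zahr. A globally convergent method to accelerate large-scale optimization using on-the-fly model hyperreduction: application to shape optimization. *J. Comput. Phys.*, 484:112082, 2023.

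[3] M. J. Zahr, K. T. Carlberg, and D. P. Kouri. An efficient, globally convergent method for optimization under uncertainty using adaptive model reduction and sparse grids. *SIAM/ASA J. Uncertain. Quantif.*, 7:877–912, 2019.

[4] M. Yano and A. T. Patera. An LP empirical quadrature procedure for reduced basis treatment of parametrized nonlinear PDEs. *Comput. Methods Appl. Mech. Engrg.*, 344:1104–1123, 2019.

[5] D. P. Kouri, M. Heinkenschloss, D. Ridzal, and B. G. van Bloemen Waanders. A trust-region algorithm with adaptive stochastic collocation for PDE optimization under uncertainty. *SIAM J. Sci. Comput.*, 35:A1847–A1879, 2013.

[6] S. Garreis and M. Ulbrich. An inexact trust-region algorithm for constrained problems in Hilbert space and its application to the adaptive solution of optimal control problems with PDEs. Preprint, 2019; arXiv:2612.16978.

[7] R. J. Baraldi and D. P. Kouri. A proximal trust-region method for nonsmooth optimization with inexact function and gradient evaluations. *Math. Program.*, 201:559–598, 2023.

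[8] A. R. Conn, N. I. M. Gould, and Ph. L. Toint. *Trust-Region Methods*. SIAM, 2000.

[9] J. Rieussec and F. Bastin. Structural conditions on trust-region radius updates. Part I: first-order convergence and complexity. arXiv:2606.30202, 2026.

[10] A. R. Conn, N. I. M. Gould, and Ph. L. Toint. Testing a class of methods for solving minimization problems with simple bounds on the variables. *Math. Comp.*, 50:399–430, 1988.

[11] A. R. Conn, N. I. M. Gould, and Ph. L. Toint. Global convergence of a class of trust region algorithms for optimization with simple bounds. *SIAM J. Numer. Anal.*, 25:433–460, 1988.

[12] J. V. Burke, J. J. Moré, and G. Toraldo. Convergence properties of trust region methods for linear and convex constraints. *Math. Program.*, 47:305–336, 1990.

[13] J. Céa. Conception optimale ou identification de formes, calcul rapide de la dérivée directionnelle de la fonction coût. *RAIRO Modél. Math. Anal. Numér.*, 20:371–402, 1986.

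[14] R. Becker and R. Rannacher. An optimal control approach to a posteriori error estimation in finite element methods. *Acta Numer.*, 10:1–102, 2001.

[15] J. Nocedal and S. J. Wright. *Numerical Optimization*. Springer, second edition, 2006.
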